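# Sharp iteration and tolerance bounds for an inexact gap function method for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Lorenzo, Passacantando and Sciandrone proved that a gap function method with inexact subproblems and a nonmonotone line search converges on strictly ∇-monotone equilibrium problems. We determine how much can be gained by changing its regularizing bifunction, its stepsizes and its tolerances. We allow any fixed regularizer that satisfies their conditions, is uniformly strongly convex and has a locally Lipschitz gradient. For every such regularizer of class $C^3$, there are two-player quadratic games in the plane on which exact directions need order $\tau^{-2}$ iterations to reduce the gap to $\tau$, whatever the stepsizes in $[0,1]$. On the same games the target cannot be guaranteed until both tolerances of the method have dropped to order $\tau^{3}$. For regularizers with $\nu$-Hölder second derivatives the two exponents are $1+\nu$ and $2+\nu$, and with a Lipschitz gradient alone they are $1$ and $2$. Explicit regularizers attain all these exponents, in any dimension, on ∇-monotone problems with Lipschitz gradient and bounded feasible set.

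**Keywords:** Equilibrium problem, gap function, inexact method, nonmonotone line search, complexity lower bound.

**AMS Subject classification:** 90C33, 90C60, 65K15.

## 1 Introduction

Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$. This paper concerns the *equilibrium problem*

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0\quad\text{for all } y\in C. \tag{EP}$$

Optimization problems, variational inequalities and Nash games can all be written in this form [3].

Descent methods for (EP) minimize a gap function $\varphi_\alpha$. Its value at $x$ is found by minimizing $f(x,\cdot)+\alpha h(x,\cdot)$ over $C$, where $h$ is a regularizer, and the method then moves from $x$ towards the minimizer. For variational inequalities this approach is due to Fukushima [7], and general regularizers appear in [15]. For equilibrium problems see [11] and the survey [12].

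Di Lorenzo, Passacantando and Sciandrone [4] allow an error $\varepsilon_k$ in the subproblems of iteration $k$. They combine this with a line search from [5, 10] that accepts an increase $\delta_k>\varepsilon_k$ of the gap. They prove that all cluster points are solutions if $f$ is strictly ∇-monotone and $\sum\delta_k<\infty$. Their theorem gives no rate, and it leaves much freedom in $h$, $\varepsilon_k$ and $\delta_k$.

We show that the best use of this freedom is determined by the smoothness of the regularizer, and that smoother regularizers are worse. We consider uniformly strongly convex regularizers with locally Lipschitz gradient, and grade them by an *order* $\nu\in[0,1]$. All of them have order $0$, those with $\nu$-Hölder second derivatives have order $\nu$, and those of class $C^3$ have order $1$. For each regularizer of order $\nu$ on a square, each $\alpha>0$ and each small target $\tau$, we find a strictly ∇-monotone quadratic game with two scalar players and the following properties.

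- With exact subproblems, any stepsizes in $[0,1]$ need $\Omega(\tau^{-(1+\nu)})$ iterations to reach $\varphi_\alpha\le\tau$, even if they are chosen with full knowledge of the game.
- Subproblem errors of size $O(\tau^{2+\nu})$ can keep the gap above $\tau$ forever.
- Even without errors, the line search of [4] keeps the gap above $\tau$ until $\delta_k$ has dropped to $O(\tau^{2+\nu})$.

All three bounds are attained. In particular, for $\delta_k=(k+1)^{-p}$ with $p>1$, the best rate that a regularizer of order $\nu$ can guarantee on strictly ∇-monotone problems with Lipschitz gradient is

$$\varphi_\alpha(x^k)=O(k^{-q}),\qquad q=\min\Big\{\frac1{1+\nu},\ \frac p{2+\nu}\Big\}. \tag{1}$$

Several earlier results are related. It is classical that forward steps are slow on a weakly damped rotation, which settles the case $h(x,y)=\|y-x\|^2$. Vasin et al. [14] use a planar example to find the relative error that gradient descent-ascent tolerates under strong monotonicity. Golowich et al. [8] prove an $\Omega(1/k)$ lower bound on the squared residual for a class of stationary linear iterations on monotone problems. These arguments do not apply here. A general regularizer makes the direction a nonlinear function of the position and can supply descent of its own, and the stepsizes can seek out the places where it does so. The recent analysis of a nonmonotone search on a smooth gap function in [1] assumes strong monotonicity.

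Our bounds concern methods that keep one gap function and move along the direction given by its subproblem. They do not cover methods that update a regularization parameter [2, 9, 17]. Nor do they cover anchored extragradient methods, whose squared residual is $O(1/k^2)$ on smooth convex-concave problems [16].

Section 2 collects definitions and recalls the method. Section 3 proves the lower bounds, and Section 4 proves that they are sharp.

We always assume that $f$ has a locally Lipschitz gradient, and that $f(x,\cdot)$ is convex with $f(x,x)=0$ for each $x\in C$. We write $B_R$ for the closed disc of radius $R$ centred at the origin of $\mathbb R^2$.

## 2 Preliminary background

**Definition 2.1** (see [2]). A differentiable bifunction $f$ is *∇-monotone on $C$ with constant $\mu\ge0$* if
$$\langle\nabla_xf(x,y)+\nabla_yf(x,y),\,y-x\rangle\ge\mu\|y-x\|^2\qquad\text{for all }x,y\in C .$$
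It is *∇-monotone* if this holds with $\mu=0$. It is *strictly ∇-monotone* if the left-hand side is positive whenever $x\ne y$.

With $d=y-x$ held fixed, the left-hand side is the derivative of $x\mapsto f(x,x+d)$ in the direction $d$.

**Definition 2.2.** A *regularizer* on $C$ is a bifunction $h$ with locally Lipschitz gradient such that

- $h(x,x)=0$ and $\nabla_yh(x,x)=0$ for $x\in C$;
- $h(x,\cdot)$ is strongly convex, with a modulus independent of $x\in C$;
- $h$ is ∇-monotone on $C$.

It has *order* $\nu\in[0,1]$ if there are a constant $M_h$ and symmetric matrices $Q(x)$ with
$$|h(x,x+d)-\langle Q(x)d,d\rangle|\le M_h\|d\|^{2+\nu}\qquad\text{for }x\in C,\ \|d\|\le1. \tag{2}$$

A regularizer is nonnegative on $C\times C$. Thus Definition 2.2 consists of the conditions of [4] and two additions: the Lipschitz gradient and the uniform modulus. Taking $Q=0$ shows that every regularizer has order $0$. By Taylor's formula, locally $\nu$-Hölder second derivatives give order $\nu$.

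Fix $\alpha>0$ and put $P=f+\alpha h$. The gap function is
$$\varphi_\alpha(x)=-\min_{y\in C}P(x,y), \tag{3}$$
and $y_\alpha(x)$ denotes the minimizer. The function $\varphi_\alpha$ is nonnegative on $C$ and vanishes exactly at the solutions of (EP). It is continuously differentiable along $C$, with $\nabla\varphi_\alpha(x)=-\nabla_xP(x,y_\alpha(x))$ [11].

An *$\varepsilon$-solution at $x$* is a point $y\in C$ with $-P(x,y)\ge\varphi_\alpha(x)-\varepsilon$. The corresponding value $-P(x,y)$ is written $\varphi^\varepsilon_\alpha(x)$. The method of [4] is the following.

**Inexact Algorithm (IA).** The data are $x^0\in C$, $\beta,\gamma\in(0,1)$, and tolerances $0<\varepsilon_k<\delta_k$ with $\sum\delta_k<\infty$. For $k=0,1,\dots$:

1. Find an $\varepsilon_k$-solution $y^k$ at $x^k$ and put $d^k=y^k-x^k$.
2. Let $t_k$ be the first $t$ among $1,\gamma,\gamma^2,\dots$ for which
$$\varphi^{\varepsilon_k}_\alpha(x^k+td^k)\le\varphi_\alpha^{\varepsilon_k}(x^k)-\beta t^2\|d^k\|^2+\delta_k ,$$
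and put $x^{k+1}=x^k+t_kd^k$.

The search in Step 2 is finite [4, Lemma 3.1]. We call a run of IA *exact* if every subproblem is solved exactly, which any choice of the $\varepsilon_k$ permits. To cover all stepsize rules at once, we also use the following notion.

**Definition 2.3.** A *trajectory* is a sequence $x^{k+1}=x^k+t_k(y^k-x^k)$ with $x^0\in C$, $y^k\in C$ and $t_k\in[0,1]$. It is an *$\varepsilon$-trajectory* if each $y^k$ is an $\varepsilon$-solution at $x^k$.

We need some standard estimates.

**Lemma 2.1.** *Let $P(x,\cdot)$ be $m_0$-strongly convex for $x\in C$, and let $\nabla P$ be $K_0$-Lipschitz on $C\times C$. For $x\in C$ put*
$$y^*=y_\alpha(x),\quad d^*=y^*-x,\quad \lambda=-\langle\nabla_yP(x,y^*),d^*\rangle\ge0,\quad W=\nabla_xP+\nabla_yP .$$

*(a) There is $L=L(m_0,K_0)$ such that $\varphi_\alpha(x')\le\varphi_\alpha(x)+\langle\nabla\varphi_\alpha(x),x'-x\rangle+L\|x'-x\|^2$ for all $x'\in C$.*

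*(b) $\lambda+\frac{m_0}2\|d^*\|^2\le\varphi_\alpha(x)\le\lambda+\frac{K_0}2\|d^*\|^2$.*

*(c) Every $\varepsilon$-solution $y$ at $x$ satisfies $\|y-y^*\|^2\le2\varepsilon/m_0$ and*
$$\langle\nabla\varphi_\alpha(x),y-x\rangle\le-\lambda-\langle W(x,y^*),d^*\rangle+\varepsilon+2K_0\|d^*\|\,\|y-y^*\| .$$

*Proof.* Adding the optimality conditions of (3) at two points shows that $y_\alpha$ is $(K_0/m_0)$-Lipschitz. Hence $\nabla\varphi_\alpha$ is Lipschitz, which gives (a). For (b), write $\varphi_\alpha(x)=P(x,x)-P(x,y^*)$ and expand $P(x,\cdot)$ about $y^*$.

For (c), the same expansion gives
$$\langle\nabla_yP(x,y^*),y-y^*\rangle+\tfrac{m_0}2\|y-y^*\|^2\le\varepsilon ,$$
and both terms on the left are nonnegative. Since $P$ vanishes on the diagonal of $C\times C$, we have $\langle W(x,x),y-y^*\rangle=0$. Therefore $|\langle W(x,y^*),y-y^*\rangle|\le2K_0\|d^*\|\|y-y^*\|$. It remains to multiply $\nabla\varphi_\alpha(x)=\nabla_yP(x,y^*)-W(x,y^*)$ by $y-x=d^*+(y-y^*)$. □

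## 3 Lower bounds

In this section $C=[-1,1]^2$, $h$ is a regularizer of order $\nu$ on $C$, and $\alpha>0$. Put
$$g(x,d)=\alpha h(x,x+d),\qquad\sigma(x,d)=\langle\nabla_xg(x,d),d\rangle .$$
Then $g(x,0)=0$ and $\nabla g(x,0)=0$ for $x\in C$, and $\sigma(x,d)\ge0$ whenever $x,x+d\in C$. Fix $0<m\le1\le K$ such that $g(x,\cdot)$ is $m$-strongly convex for $x\in C$ and $\nabla g$ is $K$-Lipschitz on $C\times B_3$.

The letters $c$ and $M$ denote positive constants that may change from line to line. Unless stated otherwise, all constants depend only on $h$ and $\alpha$.

### 3.1 A family of two-player games

Let $z\in Z=[-\frac12,\frac12]^2$ and $\mu\in[0,1]$. Let $\psi:\mathbb R\to\mathbb R$ be a $C^2$ function with
$$\psi(0)=\psi'(0)=0,\qquad0\le\psi''(s)\le\mu+s^2. \tag{4}$$
With $w=x-z$, the two players minimize
$$f_1(x)=\psi(w_1)+w_1w_2,\qquad f_2(x)=\psi(w_2)-w_1w_2 .$$
Write $w^\perp=(-w_2,w_1)$ and $\Psi(w)=\psi(w_1)+\psi(w_2)$. The Nikaido–Isoda bifunction of this game is
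$$f(x,x+d)=\Psi(w+d)-\Psi(w)-\langle w^\perp,d\rangle. \tag{5}$$

For (5), the left-hand side in Definition 2.1 equals $\langle\nabla\Psi(w+d)-\nabla\Psi(w),d\rangle\ge0$. The choice $\psi(s)=\mu s^2/2$ gives a quadratic game of the kind considered in [4], which is ∇-monotone with constant $\mu$. The choice $\psi(s)=s^4/12$ gives a strictly ∇-monotone game that satisfies (4) with $\mu=0$.

The idea of the proof is as follows. Near $z$ the iterates turn around $z$, and for small $\mu$ essentially all descent comes from $\sigma$. We choose $z$ so that, near most level curves, one turn reduces the gap by a fraction of order at most $\eta$, for a suitable small $\eta$. A step of length $t$ gives back a fraction of order $t^2$. So a useful turn takes about $1/\eta$ steps, and about $1/\eta$ turns are needed.

Let $d(x)=y_\alpha(x)-x$. Denote by $\bar d$ and $\bar\varphi$ the direction and the gap function for $\psi=0$.

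**Lemma 3.1.** *For $x\in C$, $w=x-z$ and $t\in[0,1]$:*

*(a) $\varphi_\alpha(x)\ge\|w\|^2/(300K)$, and $\|w\|^2/(300K)\le\bar\varphi(x)\le\|w\|^2/(2m)$;*

*(b) $\|w+t\,d(x)\|\ge m\|w\|/6$;*

*(c) $\|d(x)-\bar d(x)\|\le M(\mu+\|w\|^2)\|w\|$.*

*Proof.* Note that $\psi''\le4$ on $[-\frac32,\frac32]$.

(a) We have $z+w^\perp/5\in C$. So for $s=1/(20K)$ the direction $d=s(w^\perp/5-w)$ satisfies $x+d\in C$. Convexity gives $\Psi(w+d)-\Psi(w)\le s\Psi(w^\perp/5)\le2s\|w\|^2/25$. Moreover $g(x,d)\le Ks^2\|w\|^2$. Hence
$$\varphi_\alpha(x)\ge\big(\tfrac{3s}{25}-Ks^2\big)\|w\|^2\ge\frac{\|w\|^2}{300K}.$$
This includes the case $\psi=0$. The upper bound on $\bar\varphi$ follows from $g(x,d)\ge\frac m2\|d\|^2$.

(b) Put $d=d(x)$ and $w'=w+td$. Testing the optimality condition against $y=x$ and using the convexity of $\Psi$, we get
$$m\|d\|^2\le\langle w^\perp-\nabla\Psi(w+d),d\rangle\le\langle w'^\perp-\nabla\Psi(w'),d\rangle\le5\|w'\|\|d\| .$$
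Thus $\|w\|\le\|w'\|+\|d\|\le6\|w'\|/m$.

(c) Adding the optimality conditions for $d$ and $\bar d$ gives
$$m\|\bar d-d\|^2\le\langle\nabla\Psi(w+d),\bar d-d\rangle\le\langle\nabla\Psi(w+\bar d),\bar d-d\rangle .$$
The first inequality in the proof of (b), with $\psi=0$, gives $\|\bar d\|\le\|w\|/m$. Now apply (4). □

### 3.2 On the choice of the equilibrium

The first lemma is the only place where the order of $h$ is used. Let $C'=[-\frac34,\frac34]^2$.

**Lemma 3.2.** *If $\|d\|\le1/4$, then $\int_{C'}\sigma(x,d)\,dx\le M\|d\|^{3+\nu}$.*

*Proof.* Let $d\ne0$, and slice $C'$ into chords $[a,b]$ with $b-a$ a positive multiple of $d$. The integral of $\sigma(\cdot,d)$ over such a chord is $\|d\|\,(g(b,d)-g(a,d))$. So it suffices to prove that
$$g(b,d)-g(a,d)\le M\|d\|^{2+\nu}.$$
This is clear for $\nu=0$. Let $\nu>0$. Since $\sigma\ge0$, for $0<s\le1$ we have
$$g(b,sd)\ge g(a,sd)\qquad\text{and}\qquad g(b,-sd)\le g(a,-sd).$$
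Divide by $s^2$ and let $s\to0$. By (2), $\langle Q(b)d,d\rangle=\langle Q(a)d,d\rangle$. Using (2) again, $g(b,d)-g(a,d)\le2\alpha M_h\|d\|^{2+\nu}$. □

The next lemma says that a regularizer which varies little in the direction $d$ varies little in every direction.

**Lemma 3.3.** *For all $R,\kappa>0$ there is $\Lambda=\Lambda(K,R,\kappa)\ge R+1$ with the following property. Let $G:B_\Lambda\times B_\Lambda\to\mathbb R$ have a $K$-Lipschitz gradient, with $G(u,0)=0$ and $\nabla G(u,0)=0$ for all $u$. If*
$$\int_{B_\Lambda\times B_\Lambda}|\langle\nabla_uG(u,v),v\rangle|\,du\,dv\le1/\Lambda,$$
*then $\|\nabla_uG\|\le\kappa$ on $B_R\times B_R$.*

*Proof.* Otherwise there are counterexamples with $\Lambda\to\infty$. By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^1$ to a function $G$ on $\mathbb R^2\times\mathbb R^2$ with $\nabla_uG\not\equiv0$. The limit satisfies $\|\nabla_vG(u,v)\|\le K\|v\|$ and $\langle\nabla_uG(u,v),v\rangle\equiv0$. Hence $G(u+sv,v)=G(u,v)$ for all $s$.

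Given $u,u',v$, put $v_s=v+(u-u')/s$, so that $u+sv=u'+sv_s$. Then
$$|G(u,v)-G(u',v_s)|=|G(u+sv,v)-G(u+sv,v_s)|\le K(\|v\|+\|v_s\|)\|v-v_s\| .$$
Letting $s\to\infty$ gives $G(u,v)=G(u',v)$, a contradiction. □

We must also exclude narrow peaks of $\sigma$ that the stepsizes could exploit. For this we use the classical Lipschitz envelope and a covering argument.

**Lemma 3.4.** *Let $D\subset\mathbb R^4$ be compact, let $D'$ be its closed $1$-neighbourhood, and let $0<\kappa\le1\le K_1$. If $s:D'\to[0,K_1]$ is $K_1$-Lipschitz, then there is a $\kappa$-Lipschitz function $\hat S:\mathbb R^4\to[0,\infty)$ with $\hat S\ge s$ on $D$ and*
$$\int_{\mathbb R^4}\hat S\le2\,(10K_1/\kappa)^4\int_{D'}s .$$

*Proof.* Put $\hat S(\xi)=\max_{\xi'\in D}(s(\xi')-\kappa\|\xi-\xi'\|)_+$. Only the integral bound needs proof.

For $a>0$, the set $\{\hat S>a\}$ is covered by the balls with centres $\xi'\in D\cap\{s>a\}$ and radii $s(\xi')/\kappa$. By Vitali's covering lemma [6, Section 1.5], there is a countable disjoint subfamily whose fivefold enlargements still cover this set. The concentric balls of radii $s(\xi')/(2K_1)$ are disjoint and lie in $D'\cap\{s>a/2\}$. Therefore
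$$\operatorname{vol}\{\hat S>a\}\le(10K_1/\kappa)^4\operatorname{vol}\big(D'\cap\{s>a/2\}\big).$$
Integrate over $a$. □

We now magnify a neighbourhood of $z$. Fix the radii
$$R_1=\sqrt{600K/m},\qquad R_2=6(R_1+1)/m,\qquad R_3=13KR_2/m,\qquad R_4=R_3/m .$$
For $0<r\le1/(8R_4)$ put
$$G(u,v)=r^{-2}g(z+ru,rv),\qquad\Phi(u)=r^{-2}\bar\varphi(z+ru).$$
The function $G$ has the same constants $m$ and $K$ as $g$. By Lemma 3.1(a),
$$\frac{\|u\|^2}{300K}\le\Phi(u)\le\frac{\|u\|^2}{2m}. \tag{6}$$

For $u\in B_{R_3}$, let $v=v(u)$ solve $\nabla_vG(u,v)=u^\perp$. Then
$$\langle u^\perp,v\rangle\ge m\|v\|^2,\qquad\|u\|/K\le\|v\|\le\|u\|/m, \tag{7}$$
and $v(\cdot)$ is $(1+K)/m$-Lipschitz. Since $z+ru+rv\in C'$, the constraint in (3) is inactive for $\psi=0$. So on $B_{R_3}$ we have $\bar d(z+ru)=rv(u)$ and
$$\Phi(u)=\max_{v'}\{\langle u^\perp,v'\rangle-G(u,v')\},\qquad\nabla\Phi(u)=-v(u)^\perp-\nabla_uG(u,v(u)). \tag{8}$$
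In particular, $\nabla\Phi$ is bounded by $M$ and $M$-Lipschitz on $B_{R_3}$.

**Definition 3.1.** The point $z$ is *$(\kappa,r,\eta)$-flat* if there is a $\kappa$-Lipschitz function $S:\mathbb R^4\to[0,\infty)$ such that
$$\|\nabla_uG(u,v)\|\le\kappa\quad\text{and}\quad\langle\nabla_uG(u,v),v\rangle\le S(u,v)\qquad\text{on }B_{R_4}\times B_{R_4},$$
and $\int_{B_{R_3}}S(u,v(u))\,du\le\eta$.

Flatness does not depend on $\psi$, and it persists when $\eta$ increases.

**Lemma 3.5.** *For each $\kappa\in(0,1]$ there are $r_0,\eta_0,M_0>0$, depending also on $\kappa$, with the following property. For each $r\le r_0$ there is a continuous function $A_r:Z\to[0,\infty)$ with*
$$\int_ZA_r(z)\,dz\le M_0\,r^{1+\nu}$$
*such that $z$ is $(\kappa,r,\eta)$-flat whenever $A_r(z)\le\eta\le\eta_0$.*

*Proof.* In this proof constants may depend on $\kappa$. Take $\Lambda$ from Lemma 3.3 with $R=R_4$, and put $\eta_0=1/\Lambda$ and $r_0=1/(8\Lambda)$.

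On $\Omega=r^{-1}C'\times B_\Lambda$ define $s(X,v)=r^{-2}\sigma(rX,rv)\ge0$. Then $\langle\nabla_uG(u,v),v\rangle=s(z/r+u,v)$. The function $s$ is bounded by $K_1=2K\Lambda^2$ and is $K_1$-Lipschitz. By Lemma 3.2, $\int_\Omega s\le Mr^{\nu-1}$. Lemma 3.4 with $D=r^{-1}[-\frac58,\frac58]^2\times B_{R_4}$ gives a majorant $\hat S$ with $\int\hat S\le Mr^{\nu-1}$.

For $X\in r^{-1}C'$ and $u\in B_{R_3}$, let $V(X,u)$ be the solution $v$ of $r^{-1}\nabla_dg(rX,rv)=u^\perp$. Thus $v(u)=V(z/r+u,u)$. The map $V(X,\cdot)$ has a $K$-Lipschitz inverse, so
$$\int_{B_{R_3}}\hat S(X,V(X,u))\,du\le K^2\int_{\mathbb R^2}\hat S(X,v)\,dv .$$
Define
$$A_r(z)=\int_{B_\Lambda\times B_\Lambda}s(z/r+u,v)\,du\,dv+\int_{B_{R_3}}\hat S\big(z/r+u,V(z/r+u,u)\big)\,du .$$
Integrate over $z$, substituting $X=z/r+u$ for fixed $u$. This gives
$$\int_ZA_r\le r^2\Big(\pi\Lambda^2\int_\Omega s+K^2\int\hat S\Big)\le M_0r^{1+\nu}.$$
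If $A_r(z)\le\eta\le\eta_0$, then Lemma 3.3 gives the bound on $\nabla_uG$. The function $S(u,v)=\hat S(z/r+u,v)$ has the other required properties. □

### 3.3 Crossing the level curves

Let $z$ be $(\kappa,r,\eta)$-flat with $\kappa\le m/(12K^2)$. From (7) and (8),
$$\langle\nabla\Phi(u),u\rangle\ge\frac m{K^2}\|u\|^2-\kappa\|u\|\ge\frac m{2K^2}\|u\|^2\qquad\text{for }1\le\|u\|\le R_3. \tag{9}$$

**Lemma 3.6.** *There are $c_0,c_1\in(0,\frac12]$ and $M_1$, independent of $\kappa$, with the following property. Let $1\le\|u\|\le R_2$, $t\in[0,1]$, $\|e\|\le2c_0$ and $u^+=u+t(v(u)+e)$. Then*
$$\Phi(u^+)\ge\Phi(u)-tS(u,v(u))+t\langle\nabla\Phi(u),e\rangle+c_1t^2. \tag{10}$$
*Moreover, the polar angle increases along the segment $[u,u^+]$ by an amount between $c_1t$ and $M_1t$.*

*Proof.* Put $v=v(u)$ and $v'=v+(t/K)v^\perp$. All points used below lie in $B_{R_3}$. Since $v$ is the maximizer in (8),
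$$\langle u^\perp,v'\rangle-G(u,v')\ge\Phi(u)-\frac{t^2\|v\|^2}{2K}.$$
Also $\langle tv^\perp,v'\rangle=t^2\|v\|^2/K$. Testing the maximum for $\Phi(u+tv)$ with $v'$ therefore gives
$$\Phi(u+tv)\ge\Phi(u)+\frac{t^2\|v\|^2}{2K}-\big[G(u+tv,v')-G(u,v')\big].$$

For $0\le s\le t$, the point $(u+sv,v')$ is within $2t\|v\|$ of $(u,v)$. By flatness, the bracket satisfies
$$\int_0^t\Big\langle\nabla_uG(u+sv,v'),\,v'-\frac tKv^\perp\Big\rangle\,ds\le tS(u,v)+3\kappa t^2\|v\| .$$
Since $\|v\|\ge1/K$ and $\kappa\le1/(12K^2)$, it follows that
$$\Phi(u+tv)\ge\Phi(u)-tS(u,v)+\frac{t^2}{4K^3}.$$
As $\nabla\Phi$ is Lipschitz, $\Phi(u^+)\ge\Phi(u+tv)+t\langle\nabla\Phi(u),e\rangle-Mt^2\|e\|$. This proves (10) for small $c_0$ and $c_1$.

Put $\tilde v=v+e$. By (7), $c\le\langle u^\perp,\tilde v\rangle\le M$ if $c_0$ is small. Since $\|u+s\tilde v\|\|\tilde v\|\ge\langle u^\perp,\tilde v\rangle$, we also have $c\le\|u+s\tilde v\|\le M$ for $s\in[0,1]$. The derivative of the polar angle of $u+s\tilde v$ is $\langle u^\perp,\tilde v\rangle/\|u+s\tilde v\|^2$. The second claim follows, after decreasing $c_1$ if necessary. □

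For a trajectory put $u^k=(x^k-z)/r$. When $\|u^k\|\le R_2$, put $e^k=(y^k-x^k)/r-v(u^k)$. Then $u^{k+1}=u^k+t_k(v(u^k)+e^k)$, and Lemma 3.1(c) gives
$$\|e^k\|\le M(\mu+r^2)+\|y^k-y_\alpha(x^k)\|/r. \tag{11}$$
All three lower bounds come from inequality (12) below.

**Lemma 3.7.** *There are $\kappa,\eta_1,M_2>0$ such that, if $z$ is $(\kappa,r,\eta)$-flat and $\mu+r^2\le\eta\le\eta_1$, then there is a set $\mathcal L\subset[\frac3{2m},\frac2m]$ of measure at least $1/4$ with the following property. Consider any trajectory with $\|u^0\|\ge R_1$, $\|u^N\|\le1$ and $\|y^k-y_\alpha(x^k)\|\le c_0r$ for $k<N$. For each $\ell\in\mathcal L$ there are indices $0\le a<b\le N$ such that*

- *$1\le\|u^k\|\le R_2$ for $a\le k<b$,*
- *$\ell-2M_2\eta\le\Phi(u^k)<\ell$ for $a<k<b$,*

*and, with all sums taken over $a\le k<b$,*
$$M_2\eta+\frac{c_1}2\sum t_k^2+\sum t_k\langle\nabla\Phi(u^k),e^k\rangle\le3M_2\eta\sum t_k. \tag{12}$$

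*Proof.* *The levels.* Let $\ell^+=R_2^2/(2m)$. By (6) and (9), for $\ell\in[1/m,\ell^+]$ and $\theta\in\mathbb R$ there is exactly one point $U(\ell,\theta)$ with polar angle $\theta$, norm in $(1,R_3)$ and $\Phi(U)=\ell$. By (9) and the implicit function theorem, $U$ is $M$-Lipschitz. Hence
$$E(\ell,\theta)=S\big(U(\ell,\theta),v(U(\ell,\theta))\big)$$
is $M\kappa$-Lipschitz, with $M$ independent of $\kappa$. Fix $\kappa\le m/(12K^2)$ so small that $E$ is $(c_1/2)$-Lipschitz.

Using polar coordinates and the bound on $\nabla\Phi$, we obtain
$$\int_{1/m}^{\ell^+}\!\int_0^{2\pi}E\,d\theta\,d\ell\le M'\int_{B_{R_3}}S(u,v(u))\,du\le M'\eta$$
for a constant $M'$. Let $\mathcal L$ consist of those $\ell\in[\frac3{2m},\frac2m]$ for which $\int_0^{2\pi}E(\ell,\theta)\,d\theta\le4M'\eta$. The interval has length at least $1/2$, so $\mathcal L$ has measure at least $1/4$. Put $M_2=4M'(1+M_1)/c_1$ and $\Delta=2M_2\eta$. Take $\eta_1$ so small that $\Delta\le1/(2m)$ and that (11) gives $\|e^k\|\le2c_0$.

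*The indices.* Fix $\ell\in\mathcal L$ and write $\ell_k=\Phi(u^k)$. By (6), $\ell_0\ge2/m\ge\ell$ and $\ell_N\le1/(2m)<\ell-\Delta$. Let $b$ be the first index with $\ell_b<\ell-\Delta$. Let $a$ be the last index before $b$ with $\ell_a\ge\ell$.

Let $a\le k<b$. Then $\ell_k\ge1/m$, so $\|u^k\|\ge1$. If $\|u^k\|>R_2$, then Lemma 3.1(b) would give $\|u^{k+1}\|\ge mR_2/6-1=R_1$. This would imply $\ell_{k+1}\ge2/m$, contrary to $\ell_{k+1}<\ell$. Hence $\|u^k\|\le R_2$, and Lemma 3.6 applies to step $k$. We may write $u^k=U(\ell_k,\theta_k)$, where the polar angles $\theta_a,\dots,\theta_b$ satisfy $c_1t_k\le\theta_{k+1}-\theta_k\le M_1t_k$.

*The inequality.* Since $E$ is $1$-Lipschitz and $t_k\le1$,
$$\ell_k-t_kE(\ell_k,\theta_k)\ge\min\{\ell_k,\ell\}-t_kE(\ell,\theta_k)-t_k\Delta .$$
This holds both when $\ell_k\ge\ell$ and when $\ell-\Delta\le\ell_k<\ell$. Insert it in (10) and sum. With $T=\sum t_k$, we get
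$$-\Delta>\ell_b-\ell\ge-\sum t_kE(\ell,\theta_k)-\Delta T+\sum t_k\langle\nabla\Phi(u^k),e^k\rangle+c_1\sum t_k^2. \tag{13}$$
Comparing $E(\ell,\theta_k)$ with the mean of $E(\ell,\cdot)$ over $[\theta_k,\theta_k+c_1t_k]$ gives
$$t_kE(\ell,\theta_k)\le\frac1{c_1}\int_{\theta_k}^{\theta_{k+1}}E(\ell,\theta)\,d\theta+\frac{c_1}2t_k^2 .$$
The interval $[\theta_a,\theta_b]$ is covered by at most $1+M_1T$ periods. Therefore
$$\sum t_kE(\ell,\theta_k)\le M_2\eta(1+T)+\frac{c_1}2\sum t_k^2 .$$
Together with (13), this proves (12). □

From now on $\kappa$ is the constant of Lemma 3.7.

**Proposition 3.1.** *There are $\eta_2,c,M>0$ such that the following holds whenever $z$ is $(\kappa,r,\eta)$-flat, $\mu+r^2\le\eta\le\eta_2$ and $\|x^0-z\|\ge R_1r$.*

*(a) If $\varepsilon\le\eta^2r^2$, then every $\varepsilon$-trajectory with $\|x^N-z\|\le r$ has $N\ge c/\eta^2$.*

*(b) One can choose an $M\eta^2r^2$-solution $y(x)$ at each $x\in C$ so that every trajectory with $y^k=y(x^k)$ satisfies $\|x^k-z\|>r$ for all $k$.*

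*(c) An exact run of IA with $\delta_k\ge M\eta^2r^2/\gamma^2$ for all $k<N$ satisfies $\|x^N-z\|>r$.*

*Proof.* We decrease $\eta_2\le\eta_1$ as needed.

(a) By Lemma 2.1(c), $\|y^k-y_\alpha(x^k)\|\le M\eta r\le c_0r$. So Lemma 3.7 applies, and $\|e^k\|\le M\eta$ by (11). For a constant $M_3$, inequality (12) gives
$$M_2\eta+\frac{c_1}2\sum t_k^2\le M_3\eta T,\qquad T=\sum t_k. \tag{14}$$
In particular $T>0$. Since $\sum t_k^2\ge T^2/(b-a)$, the left-hand side is at least $T\sqrt{2c_1M_2\eta/(b-a)}$. Thus $b-a\ge2c_1M_2/(M_3^2\eta)$. For small $\eta$, each band $\ell-2M_2\eta\le\Phi<\ell$ with $\ell\in\mathcal L$ therefore contains $u^k$ for at least $c/\eta$ indices $k<N$.

A maximal subset of $\mathcal L$ with mutual distances greater than $2M_2\eta$ has at least $1/(16M_2\eta)$ elements. The corresponding bands are disjoint, so $N\ge c/\eta^2$.

(b) For $x=z+ru$ with $1\le\|u\|\le R_2$, put
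$$y(x)=x+r\,(v(u)+e),\qquad e=\frac{6K^2M_2}m\,\eta\,\frac{\nabla\Phi(u)}{\|\nabla\Phi(u)\|}.$$
Elsewhere put $y(x)=y_\alpha(x)$.

In the first case, Lemma 3.1(c) shows that both $y(x)$ and $y_\alpha(x)$ are within $M\eta r$ of the point $x+rv(u)\in C'$. So both are interior to $C$, and $\nabla_yP(x,y_\alpha(x))=0$. Since $\nabla_yP(x,\cdot)$ is $(K+4)$-Lipschitz on $C$, the point $y(x)$ is an $M\eta^2r^2$-solution.

If $\|x^N-z\|\le r$ for some $N$, then Lemma 3.7 applies. But (9) gives $\langle\nabla\Phi(u^k),e^k\rangle\ge3M_2\eta$ for $a\le k<b$, which contradicts (12).

(c) Suppose that $\|x^N-z\|\le r$. An exact run is a $0$-trajectory, so (14) holds. Hence $t_k<2M_3\eta/c_1<1$ for some $k<N$ with $\|u^k\|\le R_2$. For this $k$ we have $\|d^k\|\le Mr$, and the trial step $t=t_k/\gamma$ was rejected.

By Lemma 2.1(c), $\langle\nabla\varphi_\alpha(x^k),d^k\rangle\le0$. The constant $L$ of Lemma 2.1(a) is uniform over the games (5). So the rejection implies
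$$\delta_k<(\beta+L)t^2\|d^k\|^2\le M\eta^2r^2/\gamma^2 ,$$
which contradicts the hypothesis with this $M$. □

### 3.4 Bounds on iterations and tolerances

**Theorem 3.1.** *Let $h$ be a regularizer of order $\nu$ on $C=[-1,1]^2$, and let $\alpha>0$. There are $c,M>0$ such that, for every $x^0\in C$ and $\tau\in(0,c]$, some $z\in Z$ has the following properties. Let $\mu\in[0,c]$, let $\psi$ satisfy (4), consider the game (5), and put*
$$\omega=\mu^2+\tau^{1+\nu}.$$

*(a) For every $\varepsilon\ge0$, each $\varepsilon$-trajectory from $x^0$ with $\varphi_\alpha(x^N)\le\tau$ has*
$$N\ge\frac c{\omega+\varepsilon/\tau}.$$

*(b) If $\varepsilon\ge M\tau\omega$, one can choose an $\varepsilon$-solution $y(x)$ at each $x\in C$ so that every trajectory from $x^0$ with $y^k=y(x^k)$ has $\varphi_\alpha(x^k)>\tau$ for all $k$.*

*(c) An exact run of IA from $x^0$ with $\delta_k\ge M\tau\omega/\gamma^2$ for all $k<N$ has $\varphi_\alpha(x^N)>\tau$.*

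*Proof.* Put $r=\sqrt{300K\tau}$. By Lemma 3.1(a), $\varphi_\alpha(x)\le\tau$ implies $\|x-z\|\le r$. By Lemma 3.5, the set where $A_r\le2M_0r^{1+\nu}$ has area at least $1/2$. For small $\tau$ it therefore contains a point $z$ with $\|x^0-z\|\ge R_1r$.

Put $\eta=2M_0r^{1+\nu}+\mu+r^2$, so that $\eta^2\le M\omega$. If $\tau$ and $\mu$ are small, then $\eta\le\min\{\eta_0,\eta_2\}$ and $z$ is $(\kappa,r,\eta)$-flat. Proposition 3.1 gives (b) and (c).

For (a), put $\eta'=\eta+\sqrt\varepsilon/r$, so that $\eta'^2\le M(\omega+\varepsilon/\tau)$. If $\eta'\le\eta_2$, apply Proposition 3.1(a) with $\eta'$. Otherwise $\omega+\varepsilon/\tau$ is bounded below by a positive constant, and the claim follows from $N\ge1$. □

The quadratic games announced in the introduction are obtained with $\psi(s)=\mu s^2/2$ and $\mu=\tau^{(1+\nu)/2}$. Part (b) applies to IA for as long as $\varepsilon_k\ge M\tau\omega$. Part (a) shows that errors below this threshold cannot improve the order of the iteration bound, even if they are chosen favourably.

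In Theorem 3.1 the game depends on the target. The same exponents also hold for a single game, and for almost every position of its equilibrium.

**Corollary 3.1.** *Let $h$ and $\alpha$ be as in Theorem 3.1, and let $\psi(s)=s^4/12$. For almost every $z\in Z$, the strictly ∇-monotone game (5) has the following properties for every $x^0\in C\setminus\{z\}$.*

*(a) Every $0$-trajectory satisfies $\limsup_kk^{1/(1+\nu)}\varphi_\alpha(x^k)>0$.*

*(b) Every exact run of IA with $\delta_k=(k+1)^{-p}$, $p>1$, satisfies $\limsup_kk^{q}\varphi_\alpha(x^k)>0$, with $q$ as in (1).*

*Proof.* By Lemma 3.5 and Fatou's lemma, $\liminf_jj^{1+\nu}A_{1/j}(z)<\infty$ for almost every $z$. Fix such a $z$. There are a constant $H\ge1$ and arbitrarily small $r$ for which Proposition 3.1 applies with $\mu=0$ and $\eta=Hr^{1+\nu}$.

By Proposition 3.1(a) and Lemma 3.1(a), $\varphi_\alpha(x^k)\ge r^2/(300K)$ for all $k<cH^{-2}r^{-2(1+\nu)}$. This proves (a). For an exact run of IA, Proposition 3.1(c) gives the same inequality for all $k\le(MH^2r^{2(2+\nu)}/\gamma^2)^{-1/p}$. Together with (a), this proves (b). □

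## 4 Sharpness of the bounds

We return to an arbitrary compact convex set $C\subset\mathbb R^n$. Choose $\rho>0$ with $\|x\|\le\rho$ on $C$. For $\nu\in[0,1]$ define
$$h_\nu(x,x+d)=\|d\|^2+\|d\|^4+\frac1{6\rho}\langle x,d\rangle\|d\|^{1+\nu}.$$
The last term makes the quantity $\sigma$ as large at every point as Lemma 3.2 allows on average, up to a constant. In the optimality condition of (3) it produces a Tikhonov term whose weight vanishes with $\|d\|$. A related use of residual-dependent weights is the adaptive anchoring of [13].

**Lemma 4.1.** *The bifunction $h_\nu$ is a regularizer of order $\nu$, and*
$$\langle\nabla_xh_\nu(x,y)+\nabla_yh_\nu(x,y),y-x\rangle=\frac{\|y-x\|^{3+\nu}}{6\rho}. \tag{15}$$
*For $\nu>0$ its second derivatives are locally $\nu$-Hölder, and $h_1$ is a polynomial.*

*Proof.* The map $d\mapsto d\|d\|^{1+\nu}$ is smooth away from the origin and positively homogeneous of degree $2+\nu$. This gives the stated regularity and the local Lipschitz continuity of $\nabla h_\nu$.

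For $x\in C$ and $d\ne0$, the Hessian in $d$ of $\langle x,d\rangle\|d\|^{1+\nu}$ has norm at most $3(1+\nu)\rho\|d\|^\nu\le6\rho(1+\|d\|^2)$. The Hessian of $\|d\|^2+\|d\|^4$ is at least $(2+4\|d\|^2)I$. Hence $h_\nu(x,\cdot)$ is $1$-strongly convex. The conditions on the diagonal, identity (15), and (2) with $Q=I$ are immediate. □

Let $f$ be ∇-monotone with constant $\mu\in[0,1]$. Consider any run of IA with $h=h_\nu$, and write $\varphi_k=\varphi_\alpha(x^k)$. In this section constants depend only on $C,\rho,\nu,\alpha,\beta,\gamma$, and on bounds for $|f|$ and for the Lipschitz constant of $\nabla f$ on $C\times C$. In particular, they are uniform over the games (5).

**Lemma 4.2.** *There is $c_2>0$ such that, for all $k$,*
$$\varphi_{k+1}\le\varphi_k-c_2\big(\mu^2+\varphi_k^{1+\nu}\big)\varphi_k+3\delta_k. \tag{16}$$

*Proof.* We use the notation of Lemma 2.1 at $x=x^k$, and put $\Gamma=-\langle\nabla\varphi_\alpha(x^k),d^k\rangle$. The acceptance test and Lemma 2.1(a) give, respectively,
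$$\varphi_{k+1}\le\varphi_k-\beta t_k^2\|d^k\|^2+2\delta_k,\qquad\varphi_{k+1}\le\varphi_k-t_k\Gamma+Lt_k^2\|d^k\|^2. \tag{17}$$
Eliminating $t_k^2\|d^k\|^2$, we obtain
$$\varphi_{k+1}\le\varphi_k-\frac\beta{\beta+L}t_k\Gamma+2\delta_k. \tag{18}$$
If $t_k<1$, then $t=t_k/\gamma$ was rejected. Since $\varepsilon_k<\delta_k$, this implies $\varphi_\alpha(x^k+td^k)>\varphi_k-\beta t^2\|d^k\|^2$. By Lemma 2.1(a), we conclude that
$$t_k=1\qquad\text{or}\qquad t_k\|d^k\|^2\ge\frac{\gamma\Gamma}{\beta+L}. \tag{19}$$

Put $\chi=(\mu^2+\varphi_k^{1+\nu})^{1/2}$, which is bounded by a constant. By Lemma 2.1(b), either $\lambda\ge\varphi_k/2$ or $\|d^*\|^2\ge\varphi_k/K_0$. In both cases (15) gives
$$\lambda+\langle W(x^k,y^*),d^*\rangle\ge\lambda+\mu\|d^*\|^2+\frac\alpha{6\rho}\|d^*\|^{3+\nu}\ge c\chi\varphi_k .$$
Lemma 2.1(b) and (c) now yield
$$\Gamma\ge c\chi\varphi_k-\varepsilon_k-M\sqrt{\varphi_k\varepsilon_k},\qquad\|d^k\|^2\le M(\varphi_k+\varepsilon_k).$$

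So there is $c_3>0$ such that $\varepsilon_k\le c_3\chi^2\varphi_k$ implies $\Gamma\ge c\chi\varphi_k$ and $\|d^k\|^2\le M\varphi_k$. In this case (19) gives $t_k\Gamma\ge c\chi^2\varphi_k$, and (16) follows from (18). In the other case $\delta_k>c_3\chi^2\varphi_k$, and (16) follows from the first inequality in (17). □

**Theorem 4.1.** *Let $f$ be ∇-monotone on $C$ with constant $\mu\in[0,1]$, and run IA with the regularizer $h_\nu$.*

*(a) Let $\tau\in(0,\frac12]$. If $\delta_k\le\frac{c_2}6\tau(\mu^2+\tau^{1+\nu})$ for all $k$, then $\varphi_\alpha(x^N)\le\tau$ for some*
$$N\le M\min\{\tau^{-(1+\nu)},\ \mu^{-2}\log(1/\tau)\},$$
*where the second entry is omitted if $\mu=0$.*

*(b) If $\delta_k=O(k^{-p})$ with $p>1$, then $\varphi_\alpha(x^k)=O(k^{-q})$, with $q$ as in (1).*

*Proof.* (a) While $\varphi_k>\tau$, inequality (16) gives
$$\varphi_{k+1}\le\varphi_k-\frac{c_2}2\big(\mu^2+\varphi_k^{1+\nu}\big)\varphi_k .$$
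So each such step multiplies the gap by at most $1-c_2\mu^2/2$. By convexity of $s\mapsto s^{-(1+\nu)}$, it also increases $\varphi_k^{-(1+\nu)}$ by at least $c_2/2$. The two bounds follow.

(b) Choose $H_0$ with $3\delta_k\le H_0(k+1)^{-(2+\nu)q}$ for all $k$. Then choose $H\ge\max\{\varphi_0,4H_0\}$ with $c_2(H/4)^{2+\nu}\ge H+H_0$. We prove by induction that $\varphi_k\le H(k+1)^{-q}$.

If $\varphi_k\le\frac H4(k+1)^{-q}$, then (16) gives $\varphi_{k+1}\le\frac H2(k+1)^{-q}\le H(k+2)^{-q}$. Otherwise, since $(2+\nu)q\le1+q$ and $q\le1$, it gives
$$\varphi_{k+1}\le H(k+1)^{-q}-H(k+1)^{-1-q}\le H(k+2)^{-q}.\qquad\square$$

For $\mu^2\le\tau^{1+\nu}$, Theorem 4.1(a) matches the iteration bound and both tolerance thresholds of Theorem 3.1 up to constants. For larger $\mu$ in the range of that theorem, the tolerance thresholds still match, and the iteration bounds differ by at most a logarithm. Theorem 4.1(b) and Corollary 3.1 show that the exponent in (1) is exact.

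Thus, with the regularizer $h_\nu$ and $\delta_k=O(k^{-(2+\nu)/(1+\nu)})$, the line search of [4] has the best worst-case rate among all stepsize rules in $[0,1]$ and all regularizers of order $\nu$. For regularizers of class $C^3$ this rate is $k^{-1/2}$. The rate $k^{-1}$ is attained by $h_0$, and by no regularizer with Hölder continuous second derivatives.
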